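# Profiling Non-convex Trade-offs with a Randomly Walking Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a trade-off between a main loss and $m$ side losses usually means solving the same non-convex problem for $N$ different thresholds or weights. We study how many exact gradient evaluations this takes. We run dynamic barrier gradient descent once, and move its thresholds through the $N$ values in a random order that is almost a martingale. For smooth losses with bounded gradients and uniformly independent constraint gradients, this gives $\varepsilon$-KKT points for any $N$ thresholds in the unit cube in $O(N+\Lambda\varepsilon^{-2})$ expected evaluations. Here $m$ is fixed, and $\Lambda$ is $1$ for $m=1$, $\log^2(eN)$ for $m=2$, and $N^{1-2/m}$ for $m\ge3$. The same bound holds for stationary points of linear combinations with bounded side losses. In high dimension, on grids whose spacing exceeds a constant multiple of $\varepsilon$, we prove a matching lower bound for all randomized first-order methods, up to the logarithmic factor when $m=2$. On these grids, warm-started gradient descent in any fixed order needs $\Omega(N^{1-1/m}\varepsilon^{-2})$ evaluations in the worst case. The main tool is a martingale version of the travelling salesman bound, proved with optimal transport and electrical networks.

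## 1 Introduction

A model is rarely trained for a single setting of its trade-off parameters, because the right setting is only recognized after many have been tried. Let $f$ be a loss on $\mathbb R^d$, let $g=(g_1,\dots,g_m)$ be side losses, and rescale the parameters to lie in $Q=[0,1]^m$. For many values $c\in Q$, one solves either the constrained problem

$$\min_\theta f(\theta)\quad s.t.\quad g_i(\theta)\le c_i,\qquad i=1,\dots,m, \tag{1}$$

or the linear combination

$$\min_\theta\ f(\theta)+\langle c,g(\theta)\rangle. \tag{2}$$

Gong, Liu and Liu (2021) advocated (1), since it also reaches the non-convex parts of the Pareto front. They introduced dynamic barrier gradient descent to solve it, and profiled the front by stepping the threshold along a grid. Their theory treats one threshold at a time, in continuous time.

The user, however, pays for the whole profile. One non-convex problem takes order $\varepsilon^{-2}$ gradient evaluations to reach stationarity $\varepsilon$; call this a *run*. How many runs do $N$ problems cost? There are three standard approaches.

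- *Cold starts.* Solving the problems separately costs $N$ runs.

- *Sweeps.* One can visit the values in order and start each problem from the previous solution. The work is then controlled by the length of the tour, which on a grid is of order $N^{1-1/m}$ at best.

- *Path following.* Sharper warm-start bounds use convexity or a non-degenerate solution path. Without these, a small change of $c$ can destroy the current local solution and trigger a long descent.

**Our Contributions** We show that the answer is $N^{1-2/m}$ runs when $m\ge3$, with no convexity. Define

$$\Lambda_1(N)=1,\qquad \Lambda_2(N)=\log^2(eN),\qquad \Lambda_m(N)=N^{1-2/m}\quad(m\ge3).$$

Under smoothness and a uniform constraint qualification (Assumption 3.2), Algorithm 1 finds $\varepsilon$-KKT points for any $N$ thresholds in $O(N+\Lambda_m(N)\varepsilon^{-2})$ expected evaluations. The table gives worst-case costs in runs, for a grid with $\varepsilon$ below a small multiple of the spacing. Constants depend on $m$ and the regularity constants, but not on $d$.

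| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Cold starts | $N$ | $N$ | $N$ |
| Sweep | $1$ | $\sqrt N$ | $N^{1-1/m}$ |
| Algorithm 1 | $1$ | $\log^2 N$ | $N^{1-2/m}$ |
| Lower bound (large $d$) | $1$ | $1$ | $N^{1-2/m}$ |

With three losses ($m=2$), a full profile therefore costs only a polylogarithmic factor more than one problem. With more losses, a profile at resolution $\varepsilon$ costs $O(1)$ gradients per point.

Section 3.1 states the geometric theorem behind the method. Sections 3.2 and 3.3 apply it to (1) and (2), and Section 3.4 gives the lower bounds. All proofs are in Section 5.

---

**Algorithm 1** Dynamic barrier gradient descent with walking thresholds

---

Input: a set $S\subset Q$ of $N$ thresholds, accuracy $\varepsilon$, step size $\eta$, radius $r$, and a point $\theta_0$.

Draw the order $c^1,\dots,c^N$ of $S$ as in Section 2. Set $\theta=\theta_0$ and $c=(1,\dots,1)$.

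**for** $t=1,\dots,N$, repeat these steps until an answer for $c^t$ has been recorded:

1. Move $c$ straight towards $c^t$ by the distance $\min(r,\|c^t-c\|)$.
2. Compute the solution $v=\nabla f(\theta)+\sum_i\lambda_i\nabla g_i(\theta)$, with multipliers $\lambda\ge0$, of
$$\min_v\ \tfrac12\|v-\nabla f(\theta)\|^2\quad s.t.\quad \langle\nabla g_i(\theta),v\rangle\ge (g_i(\theta)-c_i)/\eta\quad\forall i. \tag{3}$$
3. If $c=c^t$ and $\|v\|\le\varepsilon$, record $(\theta,\lambda)$ as the answer for $c^t$.
4. In either case, set $\theta\leftarrow\theta-\eta v$.

**end for**

---

## 2 Main Method

An *oracle call* returns the values and gradients of all the losses at one point. A pair $(\theta,\lambda)$ with $\lambda\ge0$ is *$\varepsilon$-KKT for $c$* if

$$\Big\|\nabla f(\theta)+\sum_i\lambda_i\nabla g_i(\theta)\Big\|\le\varepsilon,\qquad g_i(\theta)\le c_i+\varepsilon,\qquad \lambda_i(c_i-g_i(\theta))\le\varepsilon\quad\forall i. \tag{4}$$

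The step (3) is the multi-constraint update of Gong et al. with barrier $\phi_i=(g_i-c_i)/\eta$. We attach to it a merit function that is bounded below and has two properties.

1) Each step lowers the merit by at least $\eta\|v\|^2/4$.

2) Moving the threshold by $u$ raises the merit by at most $-\langle\lambda,u\rangle+O(\|u\|^2)$, where $\lambda$ is bounded and is determined before the move.

The total work is thus bounded by the merit that the moves put in. If the moves are predictable, the landscape can make every linear term positive. If they have conditional mean zero, the linear terms vanish in expectation. This suggests measuring a random order by

$$\mathcal C=\mathbb E\sum_{t=1}^{N-1}\Big(\big\|\mathbb E[c^{t+1}-c^t\mid c^1,\dots,c^t]\big\|+\|c^{t+1}-c^t\|^2\Big). \tag{5}$$

We need an order with short steps and almost no drift that still reaches every point. The unvisited points soon form an irregular set, so the construction must handle arbitrary sets.

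**Building the Order** For $m=1$, sort $S$. For $m\ge2$, run the following walk in rounds, and list the points of $S$ by time of first visit. Let $U$ be the set of points unvisited at the start of a round, and let $n=|U|$. If $n=1$, jump to that point. Otherwise proceed in three steps.

1) Choose numbers $\psi_x$ so that the convex polytopes
$$V_x=\{z\in Q:\ \langle x,z\rangle-\psi_x\ge\langle y,z\rangle-\psi_y\ \ \forall y\in U\},\qquad x\in U,$$
all have volume $1/n$. Such numbers exist for every finite set $U$ (Aurenhammer, Hoffmann and Aronov, 1998). These cells describe the optimal transport from $Q$ to $U$.

2) For $x\ne y$, let $a_{xy}$ be the $(m-1)$-dimensional area of $V_x\cap V_y$. Make $U$ an electrical network with conductances
$$\kappa_{xy}=a_{xy}/\|x-y\|,\qquad \kappa_x=\sum_{y\ne x}\kappa_{xy}. \tag{6}$$
Write $R(x,y)$ for effective resistance. Choose a root $o$ that minimizes the mean of $R(o,x)$ over $x\ne o$, and let $\rho$ be twice this mean.

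3) Jump to $o$. Run the random walk with transition probabilities $\kappa_{xy}/\kappa_x$ until it has returned to $o$ exactly $\lceil\kappa_o\rho\rceil$ times.

The order depends only on $S$ and uses no oracle calls. When $S$ consists of the centres of a regular partition of $Q$ into cubes, the first round is simple random walk on that grid.

## 3 Theoretical Analysis

### 3.1 Basic Characterization: Tours that are Almost Martingales

**Theorem 3.1.** *For each $m$ there is a constant $C_m$ such that, for every set $S$ of $N$ points in $[0,1]^m$, the order of Section 2 satisfies*
$$\mathcal C\le C_m\,\Lambda_m(N).$$

For $m\ge3$ this order of growth is optimal, since on a grid the squared steps alone sum to at least $(N-1)N^{-2/m}$. For a deterministic order, the drift term in (5) is the length of the tour, which on a grid is at least $(N-1)N^{-1/m}$.

### 3.2 Constrained Optimization with Many Thresholds

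**Assumption 3.2.** *Let $L,G\ge1$ and $\sigma,\delta\in(0,1]$. The functions $f,g_1,\dots,g_m$ have $L$-Lipschitz gradients on $\mathbb R^d$. At each point of $D=\{\theta: g_i(\theta)\le1+\delta\ \forall i\}$, their gradients have norm at most $G$, and*
$$\Big\|\sum_{i\in I(\theta)}u_i\nabla g_i(\theta)\Big\|\ge\sigma\|u\|\quad\forall u\in\mathbb R^{I(\theta)},\qquad\text{where } I(\theta)=\{i: g_i(\theta)\ge-\delta\}.$$
*The starting point satisfies $g_i(\theta_0)\le1$ for all $i$, and $f(\theta_0)-\inf_Df\le\Delta$.*

For $m=1$, the independence condition says that $\nabla g$ stays away from zero on a band of levels around the thresholds. It is a uniform counterpart of the condition in Proposition 3.6 of Gong et al. Nothing is assumed about convexity, or about the uniqueness or continuity of solutions.

**Theorem 3.3.** *Let Assumption 3.2 hold, let $\varepsilon\in(0,1]$, and set*
$$r=\min\Big(\frac{\delta\sigma}{3G},\ \frac{\sigma^2}{6\sqrt m\,L}\Big),\qquad \eta=\frac{r\sigma}{G}. \tag{7}$$
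*With any random order of $S$, Algorithm 1 records for every $c\in S$ an $\varepsilon$-KKT pair with $\|\lambda\|\le2G/\sigma$. Its expected number of oracle calls is at most*
$$C\big(N+(1+\Delta+\mathcal C)\,\varepsilon^{-2}\big),$$
*where $C$ depends only on $m,L,G,\sigma,\delta$. With the order of Section 2 and fixed $\Delta$, this is $O(N+\Lambda_m(N)\varepsilon^{-2})$.*

Taking a fine grid covers every threshold at once.

**Corollary 3.4.** *Under Assumption 3.2, one can compute a finite list that contains an $\varepsilon$-KKT pair for every $c\in[0,1]^m$. The expected number of oracle calls is $O(\varepsilon^{-2})$ for $m=1$, $O(\varepsilon^{-2}\log^2(e/\varepsilon))$ for $m=2$, and $O(\varepsilon^{-m})$ for $m\ge3$.*

### 3.3 Linear Combinations and Other Hyperparameters

When $c$ enters the objective smoothly, no constraint qualification is needed.

**Assumption 3.5.** *The function $F:Q\times\mathbb R^d\to\mathbb R$ is differentiable. The gradient $\nabla_\theta F$ is $L$-Lipschitz in $\theta$. The gradient $\nabla_cF$ is $L$-Lipschitz in $c$ and has norm at most $G$. Finally, $F(c,\theta_0)-\inf F\le\Delta$ for all $c$.*

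This covers (2) when the losses have Lipschitz gradients, $f$ is bounded below and $g$ is bounded. By *warm-started gradient descent* we mean the following. Stage $t$ starts where stage $t-1$ stopped, and takes gradient steps of size $1/L$ on $F(c^t,\cdot)$ until the gradient norm is at most $\varepsilon$.

**Theorem 3.6.** *Under Assumption 3.5, warm-started gradient descent in the order of Section 2 finds an $\varepsilon$-stationary point of $F(c,\cdot)$ for every $c\in S$. Its expected number of gradient evaluations is at most*
$$N+2L\big(\Delta+C_m(G+L)\Lambda_m(N)\big)\varepsilon^{-2}.$$

### 3.4 Lower Bounds, and Random vs. Fixed Orders

Let $1/h$ be an integer. Divide $Q$ into $N=h^{-m}$ cubes of side $h$, and let $S_h$ be the set of their centres.

**Theorem 3.7.** *For each $m$ there are constants $\gamma>0$ and $L,G,\Delta$ with the following property. Let $0<\varepsilon\le\gamma h$. Consider a randomized algorithm that accesses the losses only through oracle calls. Suppose that on every instance of Assumption 3.2 with these constants and $\sigma=\delta=1$, in every dimension, it returns $\varepsilon$-KKT pairs for all $c\in S_h$ with probability at least $1/2$. Then on some such instance its expected number of calls is at least*
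$$\frac{\gamma^2}{8}\,\max\big(1,N^{1-2/m}\big)\,\varepsilon^{-2}.$$
*The same holds for finding $\varepsilon$-stationary points of (2) under Assumption 3.5.*

In this range $N\le N^{1-2/m}\varepsilon^{-2}$. Theorems 3.3 and 3.6 are therefore optimal up to constants for $m\ne2$, and up to $\log^2(eN)$ for $m=2$. Taking $1/h=\lfloor\gamma/\varepsilon\rfloor$ gives the same conclusion for Corollary 3.4.

The next result shows that the weaker bound for sweeps is attained.

**Proposition 3.8.** *Let $0<\varepsilon\le h/8$, and fix any order of $S_h$. There is an instance of (2) with $d=1$, satisfying Assumption 3.5 with constants that depend only on $m$, on which warm-started gradient descent in that order takes at least $N^{1-1/m}\varepsilon^{-2}/8$ steps.*

### 3.5 Related Works

**Dynamic Barrier Methods** Cao, Jiang, Yazdandoost Hamedani and Mokhtari (2025) analyzed the method of Gong et al. in discrete time for lexicographic problems. Ahmadi et al. (2026) and Cortild et al. (2026) studied stochastic versions. These works concern a single problem. The step (3) is a classical sequential quadratic programming step, and the rate $\varepsilon^{-2}$ for one constrained problem is known (Cartis, Gould and Toint, 2014). Our merit function is modelled on the forward–backward envelope (Themelis, Stella and Patrinos, 2018).

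**Approximating Pareto Sets and Solution Paths** Giesen, Jaggi and Laue (2012), Ndiaye et al. (2019), and Bergou, Diouane and Kungurtsev (2020) bound the cost of whole paths or fronts under convexity. Sampaio (2025) gives oracle bounds for one Pareto stationary point. Cristofari et al. (2025) treat non-convex front reconstruction with a different notion of output, and their evaluation bounds are proportional to the size of the maintained set. For prescribed parameter values and general non-convex losses, we know of no earlier bound below the tour length. Our lower bound builds on the hard function of Carmon, Duchi, Hinder and Sidford (2020).

**Tours and Random Walks** Any $N$ points in the cube have a tour of length $O(N^{1-1/m})$ (Few, 1955). For $m\ge2$ they also have a tour whose squared steps sum to $O(N^{1-2/m})$ (Bollobás and Meir, 1992). The new content of Theorem 3.1 is the control of the drift. Conductances of the form (6) go back to Christ, Friedberg and Lee (1982), and they appear in the Hessian of semi-discrete optimal transport (Kitagawa, Mérigot and Thibert, 2019). Bounding resistance by random paths is a standard technique (Lyons and Peres, 2016). That zero-mean parameter changes are easier to track than systematic ones is familiar in adaptive filtering (Benveniste, Métivier and Priouret, 1990).

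## 4 Conclusion, Limits, Future Directions

Under the stated regularity assumptions, the order in which trade-offs are visited changes the worst-case cost of a non-convex profile by a polynomial factor when $m\ge2$. A single trajectory with randomly walking thresholds is optimal on grids when $m\ge3$.

The guarantees concern KKT or stationary points, which need not be globally Pareto optimal and may dominate one another. Assumption 3.2 excludes the lexicographic endpoints of the front. We use exact gradients and count only oracle calls, so the time spent drawing the order is not included. Our constants grow rapidly with $m$, and we report no experiments. The gap of $\log^2N$ at $m=2$ remains open.

## References

- M. M. Ahmadi, J. Cao, A. Mokhtari, E. Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957, 2026.
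- F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.
- A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
- E. Bergou, Y. Diouane, V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. arXiv:2004.02979, 2020.
- B. Bollobás, A. Meir. A travelling salesman problem in the $k$-dimensional unit cube. *Oper. Res. Lett.*, 1992.
- J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- C. Cartis, N. Gould, Ph. Toint. On the complexity of finding first-order critical points in constrained nonlinear optimization. *Math. Program.*, 2014; corrigendum, 2017.
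- N. Christ, R. Friedberg, T. D. Lee. Weights of links and plaquettes in a random lattice. *Nucl. Phys. B*, 1982.
- D. Cortild, M. Staudigl, J. Peypouquet, C. Cartis. Stochastic nonconvex bilevel optimization: improved rates without rare-visit assumption. arXiv:2609.06580, 2026.
- A. Cristofari, M. De Santis, S. Lucidi, G. Liuzzi. Worst-case complexity of high-order algorithms for Pareto-front reconstruction. arXiv:2506.11929, 2025.
- L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 1955.
- J. Giesen, M. Jaggi, S. Laue. Approximating parameterized convex optimization problems. *ACM Trans. Algorithms*, 2012.
- C. Gong, X. Liu, Q. Liu. Bi-objective trade-off with dynamic barrier gradient descent. *NeurIPS*, 2021.
- J. Kitagawa, Q. Mérigot, B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *J. Eur. Math. Soc.*, 2019.
- R. Lyons, Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
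- E. Ndiaye, T. Le, O. Fercoq, J. Salmon, I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.
- P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.
- A. Themelis, L. Stella, P. Patrinos. Forward-backward envelope for the sum of two nonconvex functions. *SIAM J. Optim.*, 2018.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

For $m=1$ the sorted order has $\mathcal C\le2$. Let $m\ge2$. In this subsection, $C$ denotes constants that depend only on $m$. Put $\omega_n=n^{1-2/m}$ if $m\ge3$, and $\omega_n=\log(en)$ if $m=2$.

We use three standard facts about finite connected networks (Lyons and Peres, 2016, Chapter 2).

- $R(x,y)$ is the least energy $\mathcal E(j)=\sum_e j(e)^2/\kappa_e$ of a unit flow $j$ from $x$ to $y$. The sum is over unordered edges.
- An excursion from $o$ visits $x\ne o$ with probability $1/(\kappa_oR(o,x))$.
- The expected number of steps taken from $x$ during an excursion from $o$ is $\kappa_x/\kappa_o$.

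The next two lemmas concern one round with $n\ge2$.

**Lemma 5.1.** *The conductances (6) satisfy*
$$\sum_x\Big\|\sum_y\kappa_{xy}(y-x)\Big\|\le2m,\qquad \sum_x\sum_y\kappa_{xy}\|x-y\|^2\le2m.$$

*Proof.* The cells are full-dimensional convex polytopes with disjoint interiors. Up to sets of zero area, $\partial V_x$ is the disjoint union of $V_x\cap\partial Q$ and the faces $V_x\cap V_y$. On such a face the outer unit normal of $V_x$ is $(y-x)/\|y-x\|$. The outer normal $\nu$ integrates to zero over $\partial V_x$, so
$$\sum_y\kappa_{xy}(x-y)=b_x,\qquad\text{where } b_x=\int_{V_x\cap\partial Q}\nu .$$
The area of $\partial Q$ is $2m$, which gives the first bound.

By symmetry of $\kappa$, the second sum equals $2\sum_x\langle x,b_x\rangle$. For $x\in Q$, we have $\langle x,\nu\rangle\le1$ on each facet $\{z_i=1\}$ and $\langle x,\nu\rangle\le0$ on each facet $\{z_i=0\}$. Hence $\sum_x\langle x,b_x\rangle\le m$. $\square$

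**Lemma 5.2.** *The network is connected, and $\rho\le C\omega_n$.*

*Proof.* Fix $x\in U$. Draw $Y$ uniformly from $V_x$ and, independently, $Z$ uniformly from $Q$. Almost surely the segment $YZ$ avoids all intersections of cells that have dimension at most $m-2$. The cells it crosses then form a path in the network, from $x$ to a vertex that is uniform on $U$. In particular the network is connected.

Let $j_x(e)$ be the expected signed number of crossings of the oriented edge $e$. Then $j_x$ is a flow that injects one unit at $x$ and removes $1/n$ at every vertex.

For an edge $e=\{u,w\}$, write $\Sigma_e=V_u\cap V_w$, $a_e=a_{uw}$ and $\ell_e=\|u-w\|$. Seen from a point $y$, the face $\Sigma_e$ subtends a solid angle of at most $\int_{\Sigma_e}\|z-y\|^{1-m}\,dA(z)$. Given $Y=y$, the segment meets $\Sigma_e$ only if $Z$ lies in the corresponding cone, within distance $\sqrt m$ of $y$. It crosses the face at most once. Therefore
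$$|j_x(e)|\le C\int_{\Sigma_e}k_x\,dA,\qquad\text{where } k_x(z)=n\int_{V_x}\|z-y\|^{1-m}\,dy .$$
Since $\kappa_e=a_e/\ell_e$, Cauchy–Schwarz gives $j_x(e)^2/\kappa_e\le C\ell_e\int_{\Sigma_e}k_x^2\,dA$. Lemma 5.1 gives $\sum_e\ell_ea_e\le m$. Hence
$$\sum_x\mathcal E(j_x)\le C\sup_{z\in Q}\sum_xk_x(z)^2. \tag{8}$$

Fix $z$ and put $s=n^{-1/m}$. Write $k_x(z)=k_x'+k_x''$, where $k_x'$ is the contribution of the points $y$ with $\|z-y\|\le s$. The cells partition $Q$, so
$$\sum_x(k'_x)^2\le\Big(\sum_xk'_x\Big)^2\le(Cns)^2\le Cn\,\omega_n .$$
Each cell has volume $1/n$, so Jensen's inequality gives
$$\sum_x(k''_x)^2\le n\int_{s<\|z-y\|\le\sqrt m}\|z-y\|^{2-2m}\,dy\le Cn\int_s^{\sqrt m}t^{1-m}\,dt\le Cn\,\omega_n .$$
By (8), $\sum_x\mathcal E(j_x)\le Cn\omega_n$.

Let $o'$ minimize $\mathcal E(j_x)$ over $x$. For $x\ne o'$, the difference $j_x-j_{o'}$ is a unit flow from $x$ to $o'$, so $R(o',x)\le4\mathcal E(j_x)$. The mean of $R(o',x)$ over $x\neq o'$ is thus at most $C\omega_n$. The mean for the root $o$ is no larger. $\square$

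*Proof of Theorem 3.1.* Let $X_0,X_1,\dots$ be the whole walk, started at the first root, and let $\mathcal G_s$ be its natural filtration. Define the drift and the charge of step $s$ by
$$\mu_s=\mathbb E[X_{s+1}-X_s\mid\mathcal G_s],\qquad q_s=\|\mu_s\|+\mathbb E\big[\|X_{s+1}-X_s\|^2\mid\mathcal G_s\big].$$
Each round visits at least one new point, so there are at most $N$ rounds. The walk therefore has finite expected duration.

*One round.* Condition on the past. The initial jump has charge at most $\sqrt m+m$, which settles the case $n=1$. For $n\ge2$, Lemma 5.1 bounds the expected charge of one excursion by
$$\sum_x\frac{\kappa_x}{\kappa_o}\cdot\frac{\big\|\sum_y\kappa_{xy}(y-x)\big\|+\sum_y\kappa_{xy}\|y-x\|^2}{\kappa_x}\le\frac{4m}{\kappa_o}.$$
Since $1/(\kappa_oR(o,x))$ is a probability, $\kappa_o\rho\ge1$. The round thus has at most $2\kappa_o\rho$ excursions. By Lemma 5.2, its expected charge is at most $\sqrt m+m+8m\rho\le C\omega_n$.

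By Markov's inequality, at least half of the points $x\ne o$ have $R(o,x)\le\rho$. The excursions are independent, so each such point is missed with probability at most $e^{-1}$. The expected number of points left is at most $(\frac12+\frac1{2e})n\le0.7n$.

*All rounds.* Let $n_j$ be the number of points left after $j$ rounds, so that $\mathbb E n_j\le0.7^jN$. For $m\ge3$, concavity gives
$$\mathbb E\sum_sq_s\le C\sum_{j\ge0}(0.7^jN)^{1-2/m}\le CN^{1-2/m}.$$
For $m=2$, the expected number of rounds is at most $\sum_j\min(1,0.7^jN)\le C\log(eN)$. Each has conditional expected charge at most $C\log(eN)$. In both cases $\mathbb E\sum_sq_s\le C\Lambda_m(N)$.

*First visits.* Let $\tau_1<\dots<\tau_N$ be the times of first visits, so that $c^t=X_{\tau_t}$. Optional stopping gives
$$\mathbb E[c^{t+1}-c^t\mid\mathcal G_{\tau_t}]=\mathbb E\Big[\sum_{\tau_t\le s<\tau_{t+1}}\mu_s\ \Big|\ \mathcal G_{\tau_t}\Big].$$
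Conditioning only on $c^1,\dots,c^t$ cannot increase the expected norm. So the drift terms in (5) total at most $\mathbb E\sum_sq_s$.

For $s\ge\tau_t$, the increment of $\|X_s-c^t\|^2$ has conditional mean
$$2\langle X_s-c^t,\mu_s\rangle+\mathbb E\big[\|X_{s+1}-X_s\|^2\mid\mathcal G_s\big]\le2\sqrt m\,q_s .$$
By optional stopping again, the squared steps in (5) total at most $2\sqrt m\,\mathbb E\sum_sq_s$. $\square$

### 5.2 Proof of Theorem 3.3

For $\theta\in D$ and $c\in Q$, define the merit function
$$M(\theta,c)=f(\theta)+\min_p\Big\{\langle\nabla f(\theta),p\rangle+\frac{\|p\|^2}{2\eta}:\ g_i(\theta)+\langle\nabla g_i(\theta),p\rangle\le c_i\ \ \forall i\in I(\theta)\Big\}. \tag{9}$$
The independence condition has the following consequence.

$(*)$ For every $u\in\mathbb R^m$ there is a vector $w$ with $\|w\|\le\|u\|/\sigma$ and $\langle\nabla g_i(\theta),w\rangle=u_i$ for all $i\in I(\theta)$.

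In particular (9) is feasible. Also $M\ge\inf_Df-\eta G^2/2\ge\inf_Df-1$.

Let $\xi(\theta,c)=\|[g(\theta)-c]_+\|$ be the constraint violation. Call $(\theta,c)$ *admissible* if $\xi(\theta,c)\le2r$. Since $2r\le\delta$, this implies $\theta\in D$.

**Lemma 5.3.** *Let $(\theta,c)$ be admissible. Then (3) is feasible, and its solution $v$, its multipliers $\lambda$ and the point $\theta^+=\theta-\eta v$ satisfy:*

*1) $\|\lambda\|\le(\|v\|+G)/\sigma\le B$, where $B=(3r/(\sigma\eta)+G)/\sigma$.*

*2) $\xi(\theta^+,c)\le r$ and $M(\theta^+,c)\le M(\theta,c)-\eta\|v\|^2/4$.*

*3) $M(\theta,c+u)\le M(\theta,c)-\langle\lambda,u\rangle+\|u\|^2/(2\eta\sigma^2)$ whenever $c+u\in Q$.*

*Proof.* 1) The minimizer $p$ of (9) is the projection of $-\eta\nabla f(\theta)$ onto the feasible set of (9). By $(*)$ with $u=-[g(\theta)-c]_+$, that set contains a point of norm at most $\xi(\theta,c)/\sigma$. Projections are nonexpansive, so
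$$\|p\|\le2r/\sigma+\eta G\le3r/\sigma .$$
For $i\notin I(\theta)$ we then have $g_i(\theta)+\langle\nabla g_i(\theta),p\rangle<-\delta+3Gr/\sigma\le0\le c_i$. The constraints omitted from (9) are therefore slack. Hence $v=-p/\eta$ solves (3), and $\lambda_i=0$ for $i\notin I(\theta)$. The bound on $\lambda$ follows from $\sum_i\lambda_i\nabla g_i(\theta)=v-\nabla f(\theta)$ and independence.

2) Smoothness gives $g_i(\theta^+)\le c_i+L\|p\|^2/2$ for all $i$. By (7), the new violation $\xi^+=\xi(\theta^+,c)$ satisfies
$$\xi^+\le\frac{\sqrt mL\|p\|^2}{2}\le\frac{9\sqrt mLr^2}{2\sigma^2}\le r .$$
At $\theta^+$, problem (9) has a feasible point of norm at most $\xi^+/\sigma$. Using this point and the smoothness of $f$,
$$M(\theta^+,c)\le f(\theta^+)+\frac{G\xi^+}{\sigma}+\frac{(\xi^+)^2}{2\eta\sigma^2}\le M(\theta,c)-\frac{\|p\|^2}{\eta}\Big[\frac12-\frac{\eta L}{2}\Big(1+\frac{G\sqrt m}{\sigma}\Big)-\frac{r\sqrt mL}{4\sigma^2}\Big].$$
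By (7), the bracket is at least $\frac12-\frac16-\frac1{24}>\frac14$.

3) Take $w$ from $(*)$. Then $p+w$ is feasible for (9) at $c+u$. Its objective exceeds that of $p$ by $\langle\nabla f(\theta)+p/\eta,w\rangle+\|w\|^2/(2\eta)$. Since $\nabla f(\theta)+p/\eta=-\sum_i\lambda_i\nabla g_i(\theta)$, the first term equals $-\langle\lambda,u\rangle$. $\square$

*Proof of Theorem 3.3.* Initially $\xi=0$. Each move of $c$ adds at most $r$ to $\xi$, and each step restores $\xi\le r$. So every pair that the algorithm meets is admissible.

*Accuracy.* At a recorded pair $\|v\|\le\varepsilon\le1$, so $\|\lambda\|\le2G/\sigma$. The constraints of (3) give $g_i(\theta)-c_i\le\eta G\varepsilon\le\varepsilon$. If $\lambda_i>0$, the $i$-th constraint of (3) is tight. Hence $\lambda_i(c_i-g_i(\theta))\le(2G/\sigma)\eta G\varepsilon=2Gr\varepsilon\le\varepsilon$. This proves (4).

*Effect of the moves.* Put $c^0=(1,\dots,1)$ and $u^t=c^{t+1}-c^t$. Let $\lambda^t$ be the multiplier of (3) at the pair $(\theta,c^t)$ held just before stage $t+1$. It is a function of $c^1,\dots,c^t$, and $\|\lambda^t\|\le B$. We claim that the moves of stage $t+1$ raise $M$ by at most
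$$-\langle\lambda^t,u^t\rangle+A\|u^t\|^2,\qquad\text{where } A=\frac{2B}{r}+\frac1{2\eta\sigma^2}. \tag{10}$$
If $\|u^t\|\le r$, there is at most one nonzero move, and Lemma 5.3(3) applies directly. Otherwise, apply that lemma to each move. The total increase is at most $(B+r/(2\eta\sigma^2))\|u^t\|$, which is at most (10) because $\|u^t\|>r$.

Condition on $c^1,\dots,c^t$ and sum. The expected sum of (10) over $1\le t<N$ is at most $\max(A,B)\,\mathcal C$. The term $t=0$ is at most $B\sqrt m+Am$.

*Counting.* The merit starts at $M(\theta_0,c^0)\le f(\theta_0)$ and stays above $\inf_Df-1$. By Lemma 5.3(2), every stage terminates, and the sum over all iterations satisfies
$$\frac\eta4\,\mathbb E\sum\|v\|^2\le\Delta+1+B\sqrt m+Am+\max(A,B)\,\mathcal C .$$
In each stage, all but at most $1+\sqrt m/r$ iterations have $\|v\|>\varepsilon$. Each iteration makes one oracle call, and the bound follows. $\square$

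### 5.3 Proof of Corollary 3.4

Apply Theorem 3.3 with accuracy $\varepsilon/2$ to $S_h$, where $1/h=\lceil4G/(\sigma\varepsilon)\rceil$. Every $c\in Q$ is within $h$ of a grid point in each coordinate. Replacing that grid point by $c$ changes the second condition in (4) by at most $h$, and the third by at most $2Gh/\sigma\le\varepsilon/2$. Finally, $N=O(\varepsilon^{-m})$. $\square$

### 5.4 Proof of Theorem 3.6

Let $\theta_t$ be the output of stage $t$, which is a function of $c^1,\dots,c^t$. The total decrease achieved by all stages is
$$\sum_{t=1}^N\big(F(c^t,\theta_{t-1})-F(c^t,\theta_t)\big)=F(c^1,\theta_0)-F(c^N,\theta_N)+\sum_{t=1}^{N-1}\big(F(c^{t+1},\theta_t)-F(c^t,\theta_t)\big).$$
Each term of the last sum is at most $\langle\nabla_cF(c^t,\theta_t),c^{t+1}-c^t\rangle+\frac L2\|c^{t+1}-c^t\|^2$. The expected total decrease is therefore at most $\Delta+(G+L)\mathcal C$. Every gradient evaluation, except the last of each stage, yields a decrease of at least $\varepsilon^2/(2L)$. Now apply Theorem 3.1. $\square$

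### 5.5 Proof of Theorem 3.7

We use the hard function for randomized algorithms of Carmon et al. (2020). In their notation, $\Psi$ below is $\hat f_{T;U}$ with its quadratic term removed.

**Lemma 5.4** (Carmon et al., 2020). *There is a numerical constant $\ell_0$ with the following property. For every integer $T\ge1$ there are a dimension $k$ and a random smooth function $\Psi:\mathbb R^k\to\mathbb R$ with*
$$|\Psi|\le12T,\qquad\|\nabla\Psi\|\le23\sqrt T,\qquad\|\nabla^2\Psi\|\le\ell_0 .$$
*For any randomized algorithm that queries values and gradients of $\Psi(x)+\|x\|^2/10$, with probability at least $3/4$ each of its first $T$ queries satisfies $\|\nabla\Psi(x)+x/5\|>1/2$.*

The plan is to hide an independent copy of this function in each grid cube, so that a query sees at most one copy.

*Construction.* Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^m$ and has compact support in $(-\frac12,\frac12)^m$. Let $K\ge1$ bound $\|\nabla\chi\|$ and $\|\nabla^2\chi\|$. Put $\gamma=1/(100K)$ and $T=\lfloor(\gamma h/\varepsilon)^2\rfloor\ge1$.

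For each $c\in S_h$, draw an independent copy $\Psi_c$ and set $H_c(x)=4\varepsilon^2\Psi_c(x/(2\varepsilon))$. Then
$$|H_c|\le48\gamma^2h^2,\qquad\|\nabla H_c\|\le46\gamma h,\qquad\|\nabla^2H_c\|\le\ell_0 .$$
Let $q(x)=\|x\|^2/10$ for $\|x\|\le5$, and $q(x)=\|x\|-5/2$ otherwise. For $\theta=(z,x)\in\mathbb R^m\times\mathbb R^k$, define
$$W(z,x)=q(x)+\sum_{c\in S_h}\chi\Big(\frac{z-c}{h}\Big)H_c(x).$$
The terms of the sum have disjoint supports. Their Hessian blocks are bounded by $48K\gamma^2$, $46K\gamma$ and $\ell_0$. So $\nabla W$ is bounded and Lipschitz with numerical constants. Moreover $W\ge-1$ and $\|\nabla_zW\|\le h/8$.

For (1), take $f=W-\sum_iz_i$, $g_i=z_i$ and $\theta_0=0$. Assumption 3.2 holds with $\sigma=\delta=1$ and constants that depend only on $m$. At an $\varepsilon$-KKT pair for $c$, stationarity in $z_i$ gives $\lambda_i\ge1-h/8-\varepsilon\ge1/2$. The other two conditions in (4) then give $|z_i-c_i|\le2\varepsilon\le h/4$.

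For (2), take $f=W+\|z\|^2/2$, $g_i=-\zeta(z_i)$ and $\theta_0=0$. Here $\zeta$ is a fixed bounded function with Lipschitz derivative, $0\le\zeta'\le1$, and $\zeta'=1$ on $[-1,2]$. Assumption 3.5 holds with constants that depend only on $m$. At an $\varepsilon$-stationary point, $|z_i-c_i\zeta'(z_i)|\le\varepsilon+h/8\le h/4$. This forces $z_i\in[-1,2]$, so again $|z_i-c_i|\le h/4$.

In both cases $\chi((z-c)/h)=1$ at a correct answer for $c$. Stationarity in $x$ then reads $\|\nabla H_c(x)+\nabla q(x)\|\le\varepsilon$. This is impossible if $\|x\|>5$, where $\|\nabla q\|=1$. Therefore $\hat x=x/(2\varepsilon)$ satisfies
$$\|\nabla\Psi_c(\hat x)+\hat x/5\|\le1/2. \tag{11}$$

*Counting queries.* Run the algorithm on this random instance. Let $n_c$ count the queries whose $z$-component lies in the open grid cube centred at $c$. The answers to all other queries do not depend on $\Psi_c$.

Fix $c$, and build an algorithm for $\Psi_c$ alone as follows. It draws the other copies itself, forwards the rescaled $x$-components of these $n_c$ queries, and finally queries the point $\hat x$ obtained from the answer for $c$. If the original algorithm succeeds and $n_c<T$, then one of the first $T$ queries satisfies (11). By Lemma 5.4 this has probability at most $1/4$.

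It follows that $\mathbb P(n_c\ge T)\ge\frac12-\frac14=\frac14$. Summing over $c$ gives
$$\mathbb E\sum_cn_c\ge\frac{NT}{4}\ge\frac{\gamma^2}{8}\cdot\frac{Nh^2}{\varepsilon^2}=\frac{\gamma^2}{8}N^{1-2/m}\varepsilon^{-2}.$$
Some instance attains at least this average, which proves the theorem for $m\ge2$.

For $m=1$, use a single copy with $T=\lfloor(\gamma/\varepsilon)^2\rfloor$ and set $W(z,x)=q(x)+H(x)$. Every correct answer again yields (11). The same argument gives at least $T/4\ge\gamma^2\varepsilon^{-2}/8$ expected queries. $\square$

### 5.6 Proof of Proposition 3.8

Let $c^1,\dots,c^N$ be the given order, and let $u^t=c^{t+1}-c^t$. Since $\|u^t\|\ge h$, the vectors $a^t=hu^t/\|u^t\|^2$ satisfy $\|a^t\|\le1$ and $\langle u^t,a^t\rangle=h$.

Put $\ell=h/(2\varepsilon)\ge4$. Let $\beta(s)=\cos^2(\pi s/2)$ for $|s|\le1$, and $\beta(s)=0$ otherwise. Define
$$g(\theta)=\sum_{t=1}^{N-1}a^t\beta(\theta-t\ell),\qquad f(\theta)=2\varepsilon(t\ell-\theta)-\langle c^t,g(\theta)\rangle\quad\text{on } J_t=[(t-1)\ell,\,t\ell],\ \ 1\le t\le N .$$
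At each junction $\theta=t\ell$, the two formulas for $f$ agree because $2\varepsilon\ell=h=\langle u^t,a^t\rangle$. Both have derivative $-2\varepsilon$ there. Extend $f$ linearly to the left of $0$, and by $f(N\ell+s)=-2\varepsilon s+s^2/2$ for $s\ge0$. Then $F(c,\theta)=f(\theta)+\langle c,g(\theta)\rangle$ satisfies Assumption 3.5 with $\theta_0=0$, $L=5\sqrt m$, $G=1$ and $\Delta=2+\sqrt m$.

On $J_t$ we have $\partial_\theta F(c^t,\theta)=-2\varepsilon$, so stage $t$ cannot stop there. For $t<N$,
$$\partial_\theta F\big(c^t,\,t\ell+\tfrac12\big)=-2\varepsilon+\pi h/2>0,$$
so this derivative has a zero in $(t\ell,t\ell+\frac12)$. The map $\theta\mapsto\theta-\partial_\theta F(c^t,\theta)/L$ is nondecreasing and fixes the first such zero, so the iterates never pass it.

By induction, stage $t$ starts in $[(t-1)\ell,(t-1)\ell+\frac12]$ and must cross the rest of $J_t$ in steps of length $2\varepsilon/L$. This takes at least $L\ell/(4\varepsilon)\ge h/(8\varepsilon^2)$ steps. Summing over the $N$ stages, with $Nh=N^{1-1/m}$, completes the proof. $\square$
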